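# Optimal error exponents for testing the dimension of a random geometric graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitting a random geometric graph to a network requires the dimension of the latent space, and Yuan and Yu recently gave a consistent test for it. In this paper, we determine how small the errors of such a test can be. We work in their setting: the nodes are uniform on a torus with the maximum distance, the dimensions are fixed, the edge density tends to zero, and the mean degree diverges. Between dimensions $m_0$ and $m$ at equal edge density, the smallest sum of the two errors is $2^{-|m-m_0|n+o(n)}$. A polynomial-time test based on the largest induced star attains this rate.

At a fixed significance level, the same rate is optimal against $m>m_0$ if $m\ge m_0+2$, if $m_0=1$, or if the mean degree is at most a small power of $n$. For $m=m_0+1\ge3$ and radii $r_n$ that tend to zero slowly enough, a topological obstruction changes the optimal Type II error to $r_n^{\,n}e^{o(n)}$. For the Euclidean distance, we bound the smallest sum of errors through sphere packings and sets avoiding unit distance. Between dimensions one and two, it lies between $0.2267^{n+o(n)}$ and $0.2470^{n+o(n)}$.

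**MSC2020:** 62F03; 60F10; 05C80.

**Keywords:** hypothesis test, random geometric graph, dimension, error exponent.

## 1. Introduction

Many networks are modelled by giving the nodes hidden positions and joining those that are close. The basic model of this kind is the random geometric graph (RGG) [14]. Since only the edges are observed, the dimension of the hidden space has to be inferred from the graph.

The standard methods count short cycles. For example, signed triangles are used on the sphere [7], signed 4-cycles on the torus [6], and clustering coefficients in sparse graphs [3, 11]. Yuan and Yu [18] built a test from the clustering coefficient. They proved that its level is asymptotically correct and that its power tends to one. These works do not determine the smallest possible probability of error, and we know of no earlier result that does. Large deviations of RGGs have been studied for functionals such as edge and subgraph counts [8, 12].

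In this paper, we answer this question under the assumptions of [18]: the maximum distance on the torus, fixed dimensions, vanishing edge density and diverging mean degree. The smallest sum of errors between dimensions $m_0$ and $m$, at equal edge density, is $2^{-|m-m_0|n+o(n)}$. Thus every node contributes one bit of evidence for each extra dimension, however large its degree is. By contrast, at any fixed level up to $1/2$, the Type II error of the test in [18] against larger dimensions is not exponentially small.

We then fix the significance level and minimize the Type II error against $m>m_0$. The rate does not change unless $m=m_0+1\ge3$. In that case it is still $2^{-n+o(n)}$ for sufficiently sparse graphs, but it is superexponentially small when the radius decays slowly enough. Finally, we show that for the Euclidean distance the exponent between consecutive dimensions grows linearly with the dimension.

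Several ingredients have precedents. Induced stars bound the dimension of a representation by unit cubes [16, 1]. Our volume bound extends the standard proof that a set avoiding maximum distance one has density at most $2^{-m}$; see [4]. Our covering argument is an elementary analogue of the container method [5]. Deformations that move sensitive clusters rigidly appear in [15]. The last step of our obstruction is a discrete form of the fact that a connected embedded hypersurface has a primitive or zero homology class [13].

**Notation.** We write $\mathbb T_L=\mathbb R/L\mathbb Z$. The symbol $\|\cdot\|$ denotes the maximum norm and the distance it induces on a torus, and $|S|$ is the volume of a set $S$. For measures, $P\ge wQ$ means that $P(E)\ge wQ(E)$ for every event $E$. Asymptotic notation refers to $n\to\infty$, and implied constants may depend on the dimensions.

## 2. The hypotheses and the optimal test

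**Definition 2.1.** Let $X_1,\dots,X_n$ be independent and uniform on $\mathbb T_1^m$, and let $r\in[0,1/2]$. The graph $\mathcal G_n(m,r)$ has adjacency matrix $A_{ij}=I[\|X_i-X_j\|\le r]$ for $i\ne j$. Its law is denoted by $P_{m,r}$, and its edge probability is $p=(2r)^m$. A sequence $r_n$ is *admissible* in dimension $m$ if $r_n\to0$ and $nr_n^m\to\infty$.

Given $A$ and a positive integer $m_0$, we test
$$H_0:m=m_0,\qquad H_1:m\ne m_0. \tag{1}$$

We first recall the test of [18]. Put $\theta=(3/4)^{m_0}$ and
$$D_n=\sum_{i,j,k\text{ distinct}}\big(A_{ij}A_{jk}A_{ki}-\theta A_{ij}A_{ik}\big),$$
$$V_n=(36-24\theta)N_1+(16\theta^2-48\theta)N_2+8\theta^2N_3+4\theta^2N_4+8\theta^2N_5 .$$
Here $N_1,\dots,N_5$ count labelled copies of the 4-cycle with a chord, the triangle with a pendant edge, the star with three edges, the 4-cycle, and the path with three edges. The test rejects when $|D_n|\sqrt{2/V_n}$ is at least the upper $\alpha/2$ quantile of the standard normal distribution.

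**Proposition 2.2.** *Let $m>m_0$, let $r_n$ be admissible in dimension $m$, and let $0<\alpha\le1/2$. The Type II error of this test is at least*
$$\exp\big(-O(np^{2/3}\log(1/p))\big)=e^{-o(n)}.$$

The reason is that one clique on $o(n)$ nodes can supply all the missing triangles. We therefore use a different statistic. Let $\psi(A)$ be the largest number of pairwise non-adjacent neighbours of a node, and define
$$\hat m=\min\{j\ge1:\psi(A)\le2^j\}.$$
The *star test* rejects $H_0$ when $\hat m\ne m_0$.

**Theorem 2.3.** *Let $A\sim\mathcal G_n(m,r_n)$ with $r_n$ admissible. Then $\hat m\le m$ always, and*
$$\mathbb P(\hat m\le j)=2^{-(m-j)n+o(n)},\qquad 1\le j<m .$$
*The upper bound on this probability also holds when the nodes are drawn from any fixed density on the torus.*

Hence the star test has Type I error at most $2^{-n+o(n)}$. Its Type II error is zero for $m<m_0$ and $2^{-(m-m_0)n+o(n)}$ for $m>m_0$.

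Next, we show that these rates cannot be improved, even when the edge density is known. Let $\mathcal R_n(m_0,m)$ be the smallest sum of the two errors in testing between the RGGs of dimensions $m_0$ and $m$ with the same edge probability $p_n$.

**Theorem 2.4.** *Let $m>m_0$, $p_n\to0$ and $np_n\to\infty$. Every test between these two graphs has Type I error at least $e^{-o(n)}$ or Type II error at least $2^{-(m-m_0)n-o(n)}$. Moreover,*
$$\mathcal R_n(m_0,m)=2^{-(m-m_0)n+o(n)},$$
*and this rate is attained by rejecting when $\hat m>m_0$.*

Theorem 2.4 does not restrict a test whose Type I error is held at a constant level, as in [18]. Fix $\alpha\in(0,1)$. We call a sequence of tests of (1) *valid* if its Type I error is at most $\alpha+o(1)$ along every sequence of radii that is admissible in dimension $m_0$. The star test and the test of [18] are both valid.

**Theorem 2.5.** *Let $m>m_0$, and let $r_n$ be admissible in dimension $m$. Suppose that at least one of the following holds:*
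$$\text{(a) } m\ge m_0+2;\qquad \text{(b) } m_0=1;\qquad \text{(c) } nr_n^m\le n^{1/(2m^2)}.$$
*Then every valid test has Type II error at least $2^{-(m-m_0)n-o(n)}$ against $\mathcal G_n(m,r_n)$.*

In these cases the star test has the best possible exponent. The proof winds a large $m_0$-dimensional torus through the $m$-dimensional one. When $m=m_0+1\ge3$, the sheets have no room to pass each other, and the conclusion can fail.

**Theorem 2.6.** *Let $m=m_0+1\ge3$. For every $r_n$ admissible in dimension $m$, every valid test has Type II error at least $(1-\alpha-o(1))\,r_n^{\,n}$. Conversely, there are a valid test and a sequence $\eta_n\to0$ such that the Type II error of this test is $r_n^{\,n}e^{o(n)}$ for every admissible $r_n\ge\eta_n$.*

So for $m_0\ge2$ and slowly decaying radii, the nearest larger dimension is the easiest one to rule out. The optimal error is superexponentially small against $m_0+1$, but at least $4^{-n-o(n)}$ against $m_0+2$. The sequence $\eta_n$ comes from a compactness argument and is not explicit. For $m=m_0+1\ge3$, we do not determine the fixed-level rate between condition (c) and $r_n\ge\eta_n$.

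Finally, replace the maximum distance in Definition 2.1 by the Euclidean distance, and let $\mathcal R_n^{E}(m_0,m)$ be the corresponding smallest sum of errors. Let $\Delta_j$ be the optimal sphere packing density in $\mathbb R^j$. Let $\mu_m$ be the supremum of the upper densities of measurable subsets of $\mathbb R^m$ with no two points at distance one.

**Theorem 2.7.** *Let $m>m_0$, $p_n\to0$ and $np_n\to\infty$. Then*
$$\big(2^{-m}\min\{\Delta_{m_0},\Delta_m\}\big)^{n+o(n)}\le \mathcal R_n^{E}(m_0,m)\le \mu_m^{\,n+o(n)} .$$

We have $\Delta_1=1$, $\Delta_2=\pi/\sqrt{12}$ and $\mu_2\le0.2470$ [2]. Therefore
$$0.2267^{n+o(n)}\le\mathcal R_n^{E}(1,2)\le0.2470^{n+o(n)}.$$
In general $\Delta_j\ge2^{-j}$, and $\mu_m\le1.2^{-m}$ for large $m$ [10]. So the Euclidean exponent between dimensions $m-1$ and $m$ is of order $m$, while for the maximum distance it always equals $\log2$.

**Computation.** The star test does not use the radius, and exhaustive search performs it in time $O(n^{2^{m_0}+2})$. We do not claim that the test in Theorem 2.6 is efficient. All the results concern graphs observed without noise.

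## 3. Proof of main results

We begin with four lemmas. Where convenient, we rescale so that the radius is $1$ and the torus is $\mathbb T_L^m$, with $L=1/r_n$. Admissibility then means that $L\to\infty$ and $L^m=o(n)$.

Let $\Gamma$ be a finite graph with at least two nodes. A *strict copy* of $\Gamma$ in $S\subset\mathbb R^m$ places its nodes at distinct points of $S$, with adjacent nodes at distance less than $1$ and all other pairs at distance greater than $1$. The first two lemmas hold for both the maximum and the Euclidean distance.

**Lemma 3.1.** *Let $\beta>0$. Suppose that, for every $\ell$, each compact $S\subset[0,\ell]^m$ with no strict copy of $\Gamma$ satisfies $|S|\le\beta(\ell+2)^m$. If $r_n$ is admissible, then the probability that the RGG has no induced copy of $\Gamma$ is at most $\beta^ne^{o(n)}$. The same bound holds for nodes drawn from any fixed density on the unit torus.*

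**Proof of Lemma 3.1.** Fix $\ell\ge1$. Containing a strict copy is an open condition in the Hausdorff metric. Hence the nonempty compact subsets of $[0,\ell]^m$ with no strict copy form a compact family. Each member lies in an open set of volume at most $\beta(\ell+2)^m+1$, and lying in a given open set is also an open condition. So there are finitely many such open sets, say $J=J(\ell)$, such that every member lies in one of them.

Place $\lfloor L/\ell\rfloor^m$ cubes of side $\ell$ in $\mathbb T_L^m$, covering all but a fraction $m\ell/L$ of it. If the graph has no induced $\Gamma$, the sample points in each cube lie in one of the $J$ sets. A union bound over these choices bounds the probability by
$$J^{L^m}\left(\frac{\beta(\ell+2)^m+1}{\ell^m}+\frac{m\ell}{L}\right)^n .$$
Since $L^m=o(n)$, the claim follows by letting $n\to\infty$ and then $\ell\to\infty$.

For a continuous density, the quantity in parentheses increases by $o(1)$, because the cubes shrink in the unit torus. The same is true for any density, by approximation in $L^1$. $\square$

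**Lemma 3.2.** *Let $S\subset\mathbb R^m$ be compact with no strict copy of $\Gamma$, and let $T\subset\mathbb R^m$ be finite. If every neighbourhood of $T$ contains a strict copy of $\Gamma$, then $U=\bigcap_{a\in T}(S-a)$ has measure zero.*

**Proof of Lemma 3.2.** This is Steinhaus's argument. Suppose $|U|>0$. Take a strict copy with points $a_v+\xi_v$, where $a_v\in T$ and the $\xi_v$ are small. Translation is continuous in $L^1$, so the sets $U-\xi_v$ have a common point $w$. The points $w+a_v+\xi_v$ form a strict copy in $S$, a contradiction. $\square$

The next lemma converts a winding of one torus through another into a comparison of graph laws. From now on, $c=m-m_0\ge1$.

**Lemma 3.3.** *Let $k_1,\dots,k_{m_0}$ be positive integers, and let $\mathbb U=\prod_j\mathbb T_{k_jL}$. Let $Q$ be the law of the graph of radius $1$ on $n$ uniform points of $\mathbb U$. Suppose that $\phi:\mathbb U\to\mathbb T_L^c$ is $\delta$-Lipschitz, with $\delta<1$, and that*
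$$\|\phi(u+La)-\phi(u)\|\ge2\quad\text{whenever } a\in\mathbb Z^{m_0}\text{ and } La\ne0\text{ in }\mathbb U. \tag{2}$$
*Then $P_{m,1/L}\ge w^nQ$, where $w=k_1\cdots k_{m_0}(1-\delta)^c/L^c$.*

**Proof of Lemma 3.3.** For $u\in\mathbb U$ and $t\in(0,1-\delta)^c$, put
$$\Phi(u,t)=(u\bmod L,\ \phi(u)+t)\in\mathbb T_L^m .$$
By (2), $\Phi$ is injective. By Fubini's theorem it preserves volume, so its image has relative volume $w$.

If $\|u-u'\|\le1$, then $\|\Phi(u,t)-\Phi(u',t')\|\le1$. Suppose instead that $\|u-u'\|>1$, but that $u$ and $u'$ are within distance $1$ modulo $L$. Then $\|u+La-u'\|\le1$ for some $La\ne0$. By (2), the last $c$ coordinates of the two images are at distance greater than $2-\delta-(1-\delta)=1$.

Thus two images are adjacent exactly when $\|u-u'\|\le1$. Given that all $n$ points fall in the image of $\Phi$, the graph has law $Q$. $\square$

The last lemma is the obstruction behind Theorem 2.6. It assumes no continuity of the correspondence between the two tori.

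**Lemma 3.4.** *Let $m=m_0+1\ge3$ and $R>L\ge10$. There is no probability measure $\pi$ on $\mathbb T_L^m\times\mathbb T_R^{m_0}$, with absolutely continuous first marginal and uniform second marginal, whose support $\Sigma$ satisfies*
$$(\|x-x'\|-1)(\|y-y'\|-1)\ge0\quad\text{for all }(x,y),(x',y')\in\Sigma. \tag{3}$$

**Proof of Lemma 3.4.** Suppose that $\pi$ exists.

*Step 1: regular points.* Call $(x,y)\in\Sigma$ *regular* if, for every open neighbourhood $O$ of it, $x$ and $y$ are Lebesgue density points of the respective projections of $\Sigma\cap O$. Both marginals are absolutely continuous. So the density theorem, applied to a countable base of sets $O$, shows that $\pi$-almost every point is regular.

If $(x,y)$ is regular and $(x',y')\in\Sigma$, then
$$\operatorname{sgn}(\|x-x'\|-1)=\operatorname{sgn}(\|y-y'\|-1), \tag{4}$$
where $\operatorname{sgn}0=0$. Indeed, suppose that exactly one factor in (3) vanishes. By regularity, a small move of $(x,y)$ within $\Sigma$ can give that factor either sign while keeping the sign of the other. This contradicts (3).

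Let $Y\subset\mathbb R^{m_0}$ consist of the points whose class modulo $R$ occurs in a regular point. Its complement is null, so after a translation we may assume that $\frac12\mathbb Z^{m_0}\subset Y$. For $y\in Y$, choose $x(y)$ periodically so that $(x(y),y\bmod R)$ is regular.

On any open cube of side $2$, the values $x(y)$ have diameter at most $2$. This follows from (4), by passing through a point of $Y$ near a midpoint. As $L\ge10$, these values lift isometrically to $\mathbb R^m$, uniquely up to a translation in $L\mathbb Z^m$. Since $\mathbb R^{m_0}$ is simply connected, the local lifts patch to a lift $F:Y\to\mathbb R^m$ with
$$\|F(y)-F(y')\|=\|x(y)-x(y')\|\le1\quad\text{whenever }\|y-y'\|\le1. \tag{5}$$
For $b\in\mathbb Z^{m_0}$, the vector $F(y+Rb)-F(y)$ lies in $L\mathbb Z^m$. By (5), it does not depend on $y$. Hence
$$F(y)=My+O(1), \tag{6}$$
where the error is bounded on $Y$ and the matrix $M$ has entries in $(L/R)\mathbb Z$.

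*Step 2: all but one coordinate of $F$ are rigid.* Fix $j\le m_0$. Call $v$ a *step* if $v_j=1$ and $|v_l|<1$ for all $l\ne j$. Let $y^-,y,y^+\in Y$ be such that $y-y^-$ and $y^+-y$ are steps.

The closed unit balls about $y^-$ and $y^+$ cover a neighbourhood of $y$. By (4) and regularity, the closed unit balls about $x(y^-)$ and $x(y^+)$ cover a set of density one at $x(y)$. Also by (4), $x(y)$ lies on the boundary of both balls. A cube has density at most $1/2$ at a boundary point, with equality only in the interior of a facet. So the two balls are opposite half-spaces near $x(y)$.

Consequently, there is a signed basis vector $e$ with
$$\langle e,F(y^+)-F(y)\rangle=1=\langle e,F(y)-F(y^-)\rangle ,$$
and either equality alone determines $e$. Thus $e=e(y)$ depends on neither $y^+$ nor $y^-$. Applying this at $y^+$ gives $e(y^+)=e(y)$. It follows that both $e$ and $\langle e,F(y)\rangle-y_j$ are constant along any chain of forward and backward steps in $Y$.

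Such chains in $\frac12\mathbb Z^{m_0}$ connect all points of $\mathbb Z^{m_0}$. Indeed, a unit move in a direction $l\ne j$ is a forward step followed by a backward step, each moving coordinate $l$ by $1/2$. We apply this for every $j$. After a translation and a signed permutation of the coordinates of $\mathbb R^m$, we obtain
$$F(a)=(a,Z(a)),\qquad a\in\mathbb Z^{m_0},$$
for some real function $Z$.

*Step 3: the sheets must cross.* By (6), the first $m_0$ rows of $M$ form the identity matrix. Hence $k=R/L$ is an integer, and $k\ge2$. The last row $\lambda$ of $M$ is rational. By (5), $|\lambda y|\le\|y\|$ for all $y$.

Since $m_0\ge2$, there is an integer vector $b$ with $\lambda b=0$ whose entries have greatest common divisor one. Choose $a^*\in\mathbb Z^{m_0}$ with $\|a^*-Lb\|\le1/2$. Then $|\lambda a^*|\le1/2$.

As $b\notin k\mathbb Z^{m_0}$, the distance from $a^*$ to $R\mathbb Z^{m_0}$ is at least $L-1/2$. By (4), $\|x(a+a^*)-x(a)\|>1$ for every $a\in\mathbb Z^{m_0}$. The first $m_0$ coordinates of these two points are within $1/2$ modulo $L$. Therefore
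$$W(a)=Z(a+a^*)-Z(a)$$
satisfies $|W(a)|>1$.

By (5), $W$ changes by at most $2$ between neighbouring lattice points, so its sign is constant. Then $|Z(ta^*)-Z(0)|>t$ for all positive integers $t$. By (6), this gives $|\lambda a^*|\ge1$, a contradiction. $\square$

### 3.1. Proof of Proposition 2.2

Put $\sigma=np^{2/3}$ and $\kappa=\theta-(3/4)^m>0$. By [18, Proposition 2.2], $D_n=-(\kappa+o_P(1))\sigma^3$ under $P_{m,r_n}$.

Let $C\subset C'$ be concentric cubes of sides $r_n$ and $3r_n$ in the unit torus. Start from a uniform sample and resample the $O_P(np)$ points that lie in $C'$, to get $n$ independent points uniform outside $C'$. Let $D'(t)$ and $V'(t)$ be the two statistics for the graph on the first $t$ of them.

In both samples, the maximum degree is $O_P(np+\log n)=o_P(\sigma)$. So adding or deleting one node changes the statistic $D$ by $o_P(\sigma^2)$, uniformly. In particular, $D'(n)=-(\kappa+o_P(1))\sigma^3$. Counting connected subgraphs on four nodes gives
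$$\max_t|V'(t)|=O_P(n^4p^3)=o_P(\sigma^4).$$

Let $G_s$ consist of the graph on the first $n-s$ points and an isolated clique on the other $s$ nodes. Writing $(s)_i$ for the falling factorial, its statistics are
$$D(G_s)=D'(n-s)+(1-\theta)(s)_3,\qquad V(G_s)=V'(n-s)+36(1-\theta)^2(s)_4 .$$
Thus $D(G_s)$ changes sign at some $s=(s_0+o_P(1))\sigma$, where $s_0^3=\kappa/(1-\theta)$. Its increments there are $(3+o_P(1))(1-\theta)s^2$. On one side of the sign change, the test statistic is therefore at most $\sqrt2/4+o_P(1)$. The critical value exceeds $0.67$, because $\alpha\le1/2$.

With probability tending to one, the test thus accepts $G_s$ for some $s\le2s_0\sigma$. So there is a deterministic $s\le2s_0\sigma$ for which it accepts $G_s$ with probability at least $1/n$.

The graph $G_s$ has the law of $\mathcal G_n(m,r_n)$ given that the last $s$ points lie in $C$ and the others lie outside $C'$. This event has probability
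$$r_n^{ms}\big(1-(3r_n)^m\big)^{n-s}=\exp\big(-O(\sigma\log(1/p))\big).$$
Since $\sigma\ge n^{1/3}$ for large $n$, the factor $1/n$ is absorbed. $\square$

### 3.2. Proof of Theorems 2.3 and 2.4

The ball of radius $1$ is a union of $2^m$ cubes of side $1$, and the points in each cube form a clique. Hence $\psi\le2^m$ and $\hat m\le m$.

Next, we prove the upper bound. Let $t=2^j$ with $j<m$, and let $\Gamma$ be the star with $t+1$ leaves. Take any set $T$ of $t+1$ points of $\{\pm1/2\}^m$, and any $a_0\in T$. For small $\delta>0$, the leaves $(1+\delta)a$, $a\in T$, and the centre $(1-2\delta)a_0$ form a strict copy of $\Gamma$.

Let $S\subset[0,\ell]^m$ be compact with no strict copy. By Lemma 3.2, for almost every $w$, at most $t$ points of $w+\{\pm1/2\}^m$ lie in $S$. Integrating over $w\in[-1/2,\ell+1/2]^m$ gives $2^m|S|\le t(\ell+1)^m$. Lemma 3.1 now yields
$$\mathbb P(\hat m\le j)\le2^{-(m-j)n+o(n)}, \tag{7}$$
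for the uniform density and for any other fixed density.

For the lower bound, rescale both models to radius $1$, with tori $\mathbb T_{L_0}^{m_0}$ and $\mathbb T_L^m$. Equality of the edge probabilities means that $L_0^{m_0}=2^{-c}L^m$. Put $\ell=\sqrt L$. We place open boxes in each torus so that points in different boxes are at distance greater than $1$:

- the first torus holds $\lfloor L_0/(\ell+1)\rfloor^{m_0}$ translates of $(0,\ell)^{m_0}$;
- the second holds $\lfloor L/(\ell+1)\rfloor^{m_0}\lfloor L/2\rfloor^c$ translates of $(0,\ell)^{m_0}\times(0,1)^c$.

Both numbers are $(1+o(1))2^{-c}L^m\ell^{-m_0}$. Keep the smaller number of boxes in each torus. Their relative volumes are $1-o(1)$ and $2^{-c}-o(1)$, respectively.

Inside a box of the second kind, the last $c$ coordinates do not affect adjacency. So, given that all points fall in the boxes, the two graphs have the same law $Q$. This proves
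$$P_{m_0,1/L_0}\ge e^{-o(n)}Q,\qquad P_{m,1/L}\ge2^{-cn-o(n)}Q. \tag{8}$$

Under $Q$, every test either rejects or accepts with probability at least $1/2$. So (8) gives the lower bounds in Theorem 2.4. The test that rejects when $\hat m>m_0$ has Type I error zero, and (7) gives the matching upper bound. Finally, $\hat m\le m_0$ holds $Q$-almost surely. Hence (8), with $m_0=j$, gives the lower bound in Theorem 2.3. $\square$

### 3.3. Proof of Theorem 2.5

**The case $c\ge2$.** We first construct a closed track on which many points can circulate without colliding. Let $h$ be the largest even integer with $2h^{m_0}\le L$.

The grid $\{0,\dots,h-1\}^c$ has a Hamilton cycle with at most $3h^{c-1}$ turns. To see this, list the points $v$ of $\{0,\dots,h-1\}^{c-1}$ along a Hamilton path. Sweep the rows $\{1,\dots,h-1\}\times\{v\}$ back and forth in that order, and return through the points with first coordinate $0$.

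Traverse the cycle at speed $2$ within arc length $2$ of a turn, and at speed $1$ elsewhere. The time $T$ for one lap lies between $h^c-6h^{c-1}$ and $h^c$. Put $k=\lfloor T\rfloor$ and multiply all speeds by $T/k$. For large $h$, this gives a $k$-periodic, $3$-Lipschitz curve $\gamma:\mathbb R\to[0,h-1]^c$. We claim that
$$\|\gamma(t+a)-\gamma(t)\|\ge1\quad\text{for all } t \text{ and all } a\in\mathbb Z\setminus k\mathbb Z. \tag{9}$$

This is clear if the two points lie on disjoint grid edges. Otherwise they are joined by an arc within two consecutive edges, and this arc takes time at least $1$. If the arc is straight, its length is at least $1$. If it contains a turn, it is run at speed at least $2$. It then has length $2$ and joins two distinct grid points. This proves (9).

On $\mathbb U=\mathbb T_{kL}^{m_0}$, define
$$\phi(u)=2\sum_{j=1}^{m_0}h^{j-1}\gamma(u_j/L).$$
This map is $O(1/h)$-Lipschitz. Let $a\notin k\mathbb Z^{m_0}$, and let $j$ be the largest index with $a_j\notin k\mathbb Z$. By (9), in $\mathbb R^c$,
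$$\|\phi(u+La)-\phi(u)\|\ge2h^{j-1}-2(h-1)\sum_{i<j}h^{i-1}=2 .$$
Since $\phi$ takes values in $[0,L-2]^c$, the same bound holds modulo $L$.

We have $k^{m_0}=(1+o(1))(L/2)^c$, so Lemma 3.3 gives
$$P_{m,1/L}\ge2^{-cn-o(n)}P_{m_0,1/(kL)} .$$
The radius $1/(kL)$ is admissible in dimension $m_0$, because $(kL)^{m_0}=O(L^m)=o(n)$. A valid test accepts this null graph with probability at least $1-\alpha-o(1)$, and the bound follows.

**The case $c=1$.** Put
$$q=\big\lfloor (L/2)^{1/m_0}/m_0!\big\rfloor,\qquad k_j=1+(q-j)\,m_0!,\quad 1\le j\le m_0 .$$
These integers are pairwise coprime, since a prime dividing two of them would divide $m_0!$. Each is at most $(L/2)^{1/m_0}$ and is within $O(1)$ of that number.

On $\mathbb U=\prod_j\mathbb T_{k_jL}$, define
$$\phi(u)=\sum_ju_j/k_j\pmod L .$$
If $La\ne0$ in $\mathbb U$, coprimality shows that $\sum_ja_j/k_j$ is not an integer. Its distance from $\mathbb Z$ is then at least $1/\prod_jk_j\ge2/L$. Thus (2) holds. The Lipschitz constant of $\phi$ tends to zero, so Lemma 3.3 gives
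$$P_{m,1/L}\ge2^{-n-o(n)}Q, \tag{10}$$
where $Q$ is the law of the graph on $\mathbb U$. If $m_0=1$, then $Q$ is a null law with an admissible radius, and we are done.

It remains to treat condition (c) with $m_0\ge2$. Now the sides of $\mathbb U$ are slightly unequal, so we deform a null sample into $\mathbb U$ without changing its graph. By (10), it suffices to show that a valid test accepts with $Q$-probability at least $e^{-o(n)}$.

Put $k=k_1$, $\mathbb V=\mathbb T_{kL}^{m_0}$, $d=n/L^m$ and $\tau=(\log n)/k$. The number $k$ is of order $(n/d)^{1/(m(m-1))}$. So (c) implies that $d^2\tau\le n^{-\varepsilon}$ for some $\varepsilon>0$ and all large $n$.

Draw $n$ uniform points in $\mathbb V$. This is a null model with an admissible radius. Divide $\mathbb V$ into $O(L^m)=o(n)$ equal cubic cells, with side between $2$ and $3$. Call a pair of sample points *critical* if their distance is within $\tau$ of $1$. Call a cell *bad* if it contains a point of a critical pair. A *cluster* is a connected component of the union of the closed bad cells. Every critical pair lies in a single cluster.

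Bad cells at mutual distances greater than $4$ are witnessed by disjoint critical pairs. By a union bound over the witnesses, $b$ given such cells are all bad with probability at most $(O(d^2\tau))^b$. For fixed $B$ there are $O(n)$ connected sets of $B$ cells, and each contains at least $B/7^{m_0}$ cells that far apart. Hence, for a large constant $B$, all clusters have fewer than $B$ cells with probability tending to one.

There are $2^{o(n)}$ possible sets of bad cells. So there is an event $E$ of probability at least $e^{-o(n)}$ on which the test accepts, the set of bad cells is fixed, and all clusters have fewer than $B$ cells.

Choose a point $y_C$ in each cluster $C$. For $y\in C$, let $\zeta(y)\in\mathbb R^{m_0}$ be the short representative of $y_C-y$. Distinct clusters are at distance at least $2$, so $\zeta$ is $3B$-Lipschitz. Extend it to $\mathbb V$ coordinate by coordinate, with the same Lipschitz constant, and regard it as a periodic function on $\mathbb R^{m_0}$. Define
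$$g(y)=y+\Lambda(y+\zeta(y)),\qquad \Lambda=\operatorname{diag}(k_j/k-1).$$

The map $g-\mathrm{id}$ is $O(1/k)$-Lipschitz. Adding $kL$ to the $j$th coordinate of $y$ adds $k_jL$ to that of $g(y)$. Therefore $g$ induces a bijection $\mathbb V\to\mathbb U$ that changes distances and volumes by factors $1+O(1/k)$.

On each cluster $g$ is a translation, so critical pairs keep their distance. All other pairs keep their adjacency or non-adjacency, because $k\tau\to\infty$. Thus $g$ preserves the graph of every configuration in $E$. The image of $E$ has probability at least $(1-O(1/k))^ne^{-o(n)}=e^{-o(n)}$, as required. $\square$

### 3.4. Proof of Theorem 2.6

If the last coordinates of all the points lie in $[0,r]$, they do not affect adjacency. Hence $P_{m,r}\ge r^nP_{m_0,r}$. The sequence $r_n$ is also admissible in dimension $m_0$, so the lower bound follows.

For the upper bound, choose $\varepsilon_n\to0$ so slowly that, with probability tending to one, the empirical measure of $n$ uniform points of $\mathbb T_1^{m_0}$ is within Prokhorov distance $\varepsilon_n$ of the uniform law. Let $\mathcal A_n$ be the set of graphs produced, at some radius in $[0,1/2]$, by some $n$ points of $\mathbb T_1^{m_0}$ with this property. The test that accepts on $\mathcal A_n$ is valid.

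We first show that, for any radii $s_n\to r\in(0,1/10]$,
$$\limsup_{n\to\infty}\frac1n\log P_{m,s_n}(\mathcal A_n)\le\log r. \tag{11}$$

Let $I(\nu)$ be the relative entropy of $\nu$ with respect to the uniform law on $\mathbb T_1^m$. Sanov's theorem [9, Theorem 6.2.10] states that, for a weakly closed set $\mathcal K$, the empirical measure $\nu_n$ of a uniform sample satisfies
$$\limsup_{n\to\infty} \frac1n\log\mathbb P(\nu_n\in\mathcal K)\le-\inf_{\mathcal K}I .$$

Let $\mathcal K_N$ be the closure of the set of empirical measures of configurations of $n\ge N$ points whose graph at radius $s_n$ lies in $\mathcal A_n$. These sets are compact and decreasing, and $I$ is lower semicontinuous. So it suffices to prove $I(\nu)\ge\log(1/r)$ for every $\nu\in\bigcap_N\mathcal K_N$. We may assume that $\nu$ has a density $f$.

Take configurations $(x_i)$, with $n\to\infty$, whose empirical measures converge to $\nu$. Each has a matching configuration $(y_i)$ and a radius $\rho_n$, as in the definition of $\mathcal A_n$. Along a subsequence, $\rho_n\to\rho$, and the empirical measures of the pairs $(x_i,y_i)$ converge to a measure $\pi$. Its marginals are $\nu$ and the uniform law.

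Every point of the support of $\pi$ is a limit of such pairs. Hence, on the support,
$$(\|x-x'\|-r)(\|y-y'\|-\rho)\ge0. \tag{12}$$
If $\rho=0$, two independent points with law $\nu$ would almost surely be at distance at least $r$, which is impossible. If $0<\rho<r$, rescaling contradicts Lemma 3.4 with $L=1/r$ and $R=1/\rho$. Therefore $\rho\ge r$.

For $u\in\mathbb T_1^{m_0}$, let $\nu^u$ be the first marginal of the restriction of $\pi$ to $\{y\in u+(0,r)^{m_0}\}$. By (12), $\nu^u$ is carried by a set of diameter at most $r$, whose volume is at most $r^m$. Since $\nu^u\le\nu$, we get $\int f^{-1}\,d\nu^u\le r^m$. Also $\int\nu^u\,du=r^{m_0}\nu$. Hence
$$\int f^{-1}\,d\nu\le r^{m-m_0}=r .$$
Jensen's inequality gives $I(\nu)=-\int\log(f^{-1})\,d\nu\ge\log(1/r)$. This proves (11).

By passing to convergent subsequences of radii, (11) implies that, for each fixed $\eta\in(0,1/10]$,
$$\limsup_{n\to\infty}\ \sup_{\eta\le r\le1/10}\Big(\frac1n\log P_{m,r}(\mathcal A_n)-\log r\Big)\le0 .$$
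By a diagonal argument, this remains true when $\eta=\eta_n$ tends to zero slowly enough. $\square$

### 3.5. Proof of Theorem 2.7

In this subsection, distances and balls are Euclidean, and $|\cdot|_2$ is the Euclidean norm.

We start with the lower bound. In each model, a ball whose radius is the connection radius has volume $p_n$. Each torus holds
$$K=\big(\min\{\Delta_{m_0},\Delta_m\}-o(1)\big)/p_n$$
disjoint open balls of this size. Shrink them about their centres by a factor of two. Points in the same small ball are adjacent, and points in different small balls are not.

In both models, all points fall in the small balls with probability at least $(2^{-m}Kp_n)^n$. Given this event, both graphs are obtained by assigning the nodes independently and uniformly to $K$ cliques. The lower bound follows as from (8).

For the upper bound, write the points of $\mathbb R^m$ as $(u,s)\in\mathbb R^{m-1}\times\mathbb R$. Take $N$ hyperplanes
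$$s+\langle u,v_i\rangle=t_i,\qquad 1\le i\le N,$$
in general position. They cut $\mathbb R^m$ into at least $\binom Nm$ open cells, and we choose one point in each cell. Let $\Gamma$ consist of a clique on the hyperplanes and a clique on the chosen points, with $(u,s)$ joined to the $i$th hyperplane when $s+\langle u,v_i\rangle>t_i$.

For large $N$, the graph $\Gamma$ is not an induced subgraph of any geometric graph on $\mathbb T_1^{m_0}$. Indeed, on a fundamental domain, adjacency to $N$ given nodes is determined by the signs of $3^{m_0}N$ quadratic polynomials. Ties can be removed by a slight increase of the radius. By Warren's theorem [17], $N'\ge m_0$ quadratic polynomials in $m_0$ variables have at most $(8eN'/m_0)^{m_0}$ strict sign patterns. So only $O(N^{m_0})$ neighbourhoods can occur, while $\Gamma$ requires at least $\binom Nm$. Fix such an $N$. The test that rejects when the graph contains an induced $\Gamma$ has Type I error zero.

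On the other hand, place the point $(u,s)$ and the $i$th hyperplane at
$$x=\big(\delta u,\ \delta^2(s+|u|_2^2/2)\big),\qquad x_i=\big(\delta v_i,\ 1+\delta^2(t_i-|v_i|_2^2/2)\big).$$
Then
$$|x-x_i|_2^2=1+2\delta^2\big(t_i-s-\langle u,v_i\rangle\big)+O(\delta^4).$$
For small $\delta$, this is a strict copy of $\Gamma$ in $\mathbb R^m$. By rotation, every neighbourhood of $\{0,e\}$ contains a strict copy, for every unit vector $e$.

Let $S\subset[0,\ell]^m$ be compact with no strict copy of $\Gamma$. By Lemma 3.2, $|S\cap(S-e)|=0$ for every unit vector $e$. So no two density points of $S$ are at distance one. Repeating the set of density points with period $\ell+2$ gives a subset of $\mathbb R^m$ that avoids distance one. Hence $|S|\le\mu_m(\ell+2)^m$. By Lemma 3.1, the Type II error is at most $\mu_m^{\,n}e^{o(n)}$. $\square$
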